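\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\begin{center}\LARGE Observing Actions in Bayesian Games:\\ A Short Proof of a Corrected Multiplicity Theorem
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} Grafenhofer and Kuhle (2019) state conditions under which private information over actions produces a continuum of equilibria in a coordination game. We show that their statement fails as printed, and give a short proof of a corrected version. The correction adds one inequality, which is automatic when the cost of attacking is at least $1/2$. For general independent and symmetric errors, our equilibria may involve randomization. They are equilibria in the original, pure, sense if the error over the fundamental has a positive log-concave density, or if the error over actions is normal with small variance. The proof replaces the original iteration by one Nash equilibrium of a two-player game.}

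\medskip
\noindent\textbf{Keywords:} Coordination Games, Global Games, Equilibrium Existence

\medskip
\noindent\emph{A panic grows by what it feeds on.}\footnote{Walter Bagehot, \emph{Lombard Street} (1873).}

\section{Introduction}

A depositor who sees a queue may decide to join it, and thereby changes the queue that others see. Equilibrium then requires two things. Agents must respond optimally to what they observe, and the crowd that they observe must be the crowd that their responses produce.

Grafenhofer and Kuhle (2019), henceforth GK, study this problem in a game of regime change. Their main result, Proposition 2, asserts that there is a continuum of equilibria if private signals over the aggregate attack are precise enough, even when errors are unbounded. GK iterate best responses and extract a limit by the Arzel\`a--Ascoli theorem and a diagonal argument. This leaves three gaps. The derivative bound behind equicontinuity is not proved. The limit of a subsequence of iterates need not be a fixed point. Finally, their Lemma 2 shows that pessimistic agents expect failure with probability at least $c$, the cost of attacking, whereas abstention requires $1-c$.

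These gaps cannot all be closed, because the statement is false as printed. We give two games with $c<1/2$ that satisfy its hypotheses. In GK's sense, the first has at most one equilibrium and the second has none. We therefore prove the theorem with two amendments, one for each example. First, we add the mirror image of one of GK's inequalities, which changes nothing when $c\geq1/2$. Second, we allow indifferent agents to mix and the attack to be random. The theorem then holds for all symmetric densities that satisfy the inequalities, without any smoothness. The second amendment is unnecessary if the error over the fundamental has a positive log-concave density, or if the error over actions is normal with small variance.

\emph{Interpretation:} We introduce an auctioneer who announces the size $a$ of the attack. If an announcement $b$ draws a turnout $H(b)$, we pay him $\int_0^a(H(b)-b)\,db$. His first-order condition, $H(a)=a$, says that the announcement comes true. A Nash equilibrium between the auctioneer and a representative agent thus meets both requirements at once. We need no iteration, no equicontinuity estimate, no diagonal subsequence, and no continuity of a best-response function.

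\emph{Related literature:} Carlsson and van Damme (1993) and Morris and Shin (1998) obtain uniqueness from private information over fundamentals. Angeletos and Werning (2006) restore multiplicity through endogenous public signals. GK's result for private signals reappears, with the same proof, as Proposition 4 of Grafenhofer and Kuhle (2021). We know of no other proof. We keep GK's idea of confining the attack to two bands by means of two sets of signals, and we derive the bounds that we need.

The fictitious player goes back to Arrow and Debreu (1954), and his strategies are the distributional strategies of Milgrom and Weber (1985). H\'ebert and La'O (2023) study equilibria in which agents learn about an aggregate action that may be random given the fundamental. In the log-concave case we use the likelihood-ratio argument of Karlin and Rubin (1956) and the monotonicity argument of Topkis (1978).

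\emph{Organization:} Section \ref{model} recalls the game. Section \ref{info} states the multiplicity results, and Section \ref{limits} the counterexamples. Section \ref{discussion} notes what remains open. The main proof is in Appendix \ref{appA}, which does not depend on the other appendices.

\section{A coordination game of regime change}\label{model}

Each agent in a unit mass either attacks a status quo of strength $\theta\in\R$ or abstains. The attack succeeds if the mass $A$ of attackers satisfies $A\geq\theta$. An attacker pays $c\in(0,1)$ and receives $1$ in case of success. Abstaining yields $0$. Success is thus certain if $\theta\leq0$ and impossible if $\theta>1$.

\section{Information and Equilibrium}\label{info}

The prior over $\theta$ is uniform on $\R$. An agent privately observes
\[
x=\theta+\epsilon^x,\qquad y=A+\epsilon^y .
\]
The errors are independent, with symmetric densities $f$ and $g$ and distribution functions $F$ and $G$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\chi$ for an indicator.

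A \emph{strategy} is a measurable function $s:\R^2\to[0,1]$ that gives the probability of attacking. If the fundamental is $\theta$ and signals are generated by an attack of size $a$, the turnout is
\[
H_s(\theta,a)=\iint s(x,y)\,f(x-\theta)\,g(y-a)\,dx\,dy .
\]
A \emph{conjecture} $\nu$ assigns to each $\theta$, measurably, a distribution $\nu_\theta$ on $[0,1]$ for the size of the attack. By Bayes' rule, the expected gain from attacking, $P[A\geq\theta\,|\,x,y]-c$, has the sign of\footnote{Without its first factor, the integral has total mass one in $y$ for each $x$. It therefore converges for almost all $(x,y)$.}
\[
W_\nu(x,y)=\iint(\chi_{\{a\geq\theta\}}-c)\,f(x-\theta)\,g(y-a)\,\nu_\theta(da)\,d\theta .
\]

\begin{mydef}[Equilibrium]\label{def}
A pair $(s,\nu)$ is a \emph{randomized equilibrium} if
\begin{enumerate}
\item almost everywhere, $s=1$ where $W_\nu>0$ and $s=0$ where $W_\nu<0$;
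\item for every $\theta$, the distribution $\nu_\theta$ is concentrated on solutions of $a=H_s(\theta,a)$.
\end{enumerate}
It is a \emph{pure equilibrium} if, in addition, $s=\chi_{\{W_\nu\geq0\}}$ and each $\nu_\theta$ is a point mass at some $A(\theta)$.
\end{mydef}

The attack functions $A(\cdot)$ of pure equilibria are exactly the equilibria of GK's Definition 1.

\subsection{Unbounded Errors}

Let $\delta,\gamma,\xi>0$ with $3\delta+2\gamma<1$, and put\footnote{The denominators are understood to be positive. By symmetry, $g$ is then positive everywhere.}
\[
\rho=\frac{F(\xi)}{1-F(\xi)}\ \sup_{\eta\geq1-\delta-\gamma}\ \frac{\sup_{a\in[0,\delta]}g(\eta-a)}{\inf_{b\in[1-\delta,1]}g(\eta-b)} .
\]
GK's conditions are
\begin{equation}\label{GK}
\rho\leq\frac{1-c}{c},\qquad F(\xi)\,G(\gamma)\geq1-\delta .
\end{equation}
The bound on $\rho$ makes optimists willing to attack. To make pessimists willing to abstain, we also require
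\begin{equation}\label{mirror}
\rho\leq\frac{c}{1-c},
\end{equation}
which follows from \eqref{GK} when $c\geq1/2$.

\begin{prop}\label{main}
Suppose that \eqref{GK} and \eqref{mirror} hold. For every $t\in(\delta,1-\delta)$ there is a randomized equilibrium in which the attack succeeds exactly when $\theta<t$. If $f$ is positive and log-concave, there is a pure equilibrium with this property.
\end{prop}
\begin{proof} See Appendix \ref{appA}.\end{proof}

Different thresholds $t$ give different outcomes, so there is a continuum of equilibria. In the proof, we restrict the auctioneer to large attacks below $t$ and small attacks above $t$. We also make the agent attack on clearly favorable signals and abstain on clearly unfavorable ones. Conditions \eqref{GK} and \eqref{mirror} ensure that a Nash equilibrium of this restricted game satisfies Definition \ref{def}.

\subsection{Normally Distributed Errors}

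GK illustrate their result with two normal errors. Normality of the error over actions is enough:

\begin{prop}\label{normal}
Let $c\in(0,1)$, let $f$ be any symmetric density, and let $\epsilon^y\sim\mathcal N(0,\sigma^2)$. If $\sigma$ is below a bound that depends only on $c$, then for every $t\in(0.2,0.8)$ there is a pure equilibrium in which the attack succeeds exactly when $\theta<t$.
\end{prop}
\begin{proof} See Appendix \ref{appB}.\end{proof}

\section{Limits to Multiplicity}\label{limits}

GK claim a continuum of pure equilibria under \eqref{GK} alone. Our first example shows that \eqref{mirror} cannot simply be omitted, even when $f$ is normal. The second shows that adding \eqref{mirror} does not ensure pure equilibria for all densities.

\begin{prop}\label{counter}
Let $g(z)=10e^{-20|z|}$, $\delta=0.2$ and $\gamma=0.1$, and choose $\xi$ with $F(\xi)=0.9$.
\begin{enumerate}
\item If $f=\phi$ and $c$ is small enough, then \eqref{GK} holds, but there is at most one pure equilibrium.
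\item There are a symmetric density $f$ with bounded support and a cost $c<1/2$ such that \eqref{GK} and \eqref{mirror} hold, but there is no pure equilibrium.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix \ref{appC}.\end{proof}

In the first game, attacking is so cheap that marginal agents lie far in the normal tail, where the signal over actions hardly moves their cutoff. In the second, a group of agents is indifferent as long as none of them attacks, and strictly prefers to abstain once some of them do.

\section{Discussion}\label{discussion}

GK's economic conclusion survives: when actions are observed precisely enough, in the sense of \eqref{GK} and \eqref{mirror}, a whole interval of thresholds is self-fulfilling. The signal has to convince both those who join a run and those who stay away.

We leave two questions open for densities outside the log-concave and normal cases. Our counterexamples have $c<1/2$, and for $c\geq1/2$ we obtain randomized equilibria without deciding whether pure ones always exist. Moreover, the second counterexample turns on the rule that indifferent agents attack. We do not know whether a random attack is ever needed once these agents may mix.

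\newpage
\appendix

\section{Proof of Proposition \ref{main}}\label{appA}

Besides standard measure theory and weak compactness, we use the following form of Nash's theorem (Fan, 1952; Glicksberg, 1952). \emph{A two-player game has a Nash equilibrium if each strategy set is a nonempty, compact, convex subset of a locally convex Hausdorff space, and each payoff is jointly continuous and affine in the player's own strategy.}

Fix $t\in(\delta,1-\delta)$. Put $I(\theta)=[1-\delta,1]$ for $\theta<t$ and $I(\theta)=[0,\delta]$ for $\theta\geq t$. The closure $\Omega$ of $\{(\theta,a):a\in I(\theta)\}$ consists of two disjoint closed half-strips, with $a>\theta$ on the first and $a<\theta$ on the second. Hence an attack $a\in I(\theta)$ succeeds exactly when $\theta<t$. Define the disjoint sets of signals
\[
R_1=\{x\leq t+\xi,\ y\geq1-\delta-\gamma\},\qquad R_0=\{x\geq t-\xi,\ y\leq\delta+\gamma\},
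\]
and let $\Sigma$ be the set of strategies that equal $1$ on $R_1$ and $0$ on $R_0$. The reflection $(\theta,a,x,y)\mapsto(2t-\theta,1-a,2t-x,1-y)$ preserves $f(x-\theta)g(y-a)$, exchanges the half-strips, and exchanges $R_1$ and $R_0$.

\medskip
\noindent\emph{1.) Two bounds.} Let each $\nu_\theta$ be concentrated on $I(\theta)$. Then $W_\nu=(1-c)u-cw$, where $u$ and $w$ are the integrals of $f(x-\theta)g(y-a)\,\nu_\theta(da)\,d\theta$ over $\theta<t$ and $\theta\geq t$. On $R_1$,
\[
u\geq(1-F(\xi))\inf_{b\in[1-\delta,1]}g(y-b),\qquad w\leq F(\xi)\sup_{a\in[0,\delta]}g(y-a),
\]
so $w\leq\rho u$. By reflection, $u\leq\rho w$ on $R_0$. The two bounds on $\rho$ give
\begin{equation}\label{sign}
W_\nu\geq0\text{ on }R_1,\qquad W_\nu\leq0\text{ on }R_0 .
\end{equation}
On the first half-strip, the signal lies in $R_1$ whenever $\epsilon^x\leq\xi$ and $\epsilon^y\geq-\gamma$. This event has probability $F(\xi)G(\gamma)\geq1-\delta$. Together with the reflected statement, we get
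\begin{equation}\label{band}
H_s(\theta,a)\in I(\theta)\qquad\text{for all }s\in\Sigma,\ a\in I(\theta).
\end{equation}

\noindent\emph{2.) The two-player game.} The agent chooses $s\in\Sigma$. As a subset of $L^\infty(\R^2)$, this set is convex, and it is compact and metrizable in the weak* topology (Banach--Alaoglu).

Let $m(\theta)=\int\phi(x)f(x-\theta)\,dx$, a positive continuous density. The weights $\phi$ and $m$ serve only to make payoffs finite. The auctioneer chooses a probability measure $\mu$ on $\Omega$ whose $\theta$-marginal has density $m$. These measures form a convex, weakly compact set (Prokhorov). They are the measures $\nu_\theta(da)\,m(\theta)\,d\theta$ with $\nu_\theta$ concentrated on $I(\theta)$. Writing $\phi s$ for $\phi(x)s(x,y)$, we give the agent and the auctioneer the payoffs
\begin{align*}
U(s,\mu)&=\iint\phi s\,W_\nu\,dx\,dy=\int_\Omega(\chi_{\{a\geq\theta\}}-c)\,\frac{H_{\phi s}(\theta,a)}{m(\theta)}\,d\mu,\\
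V(s,\mu)&=\int_\Omega v_s\,d\mu,\qquad\text{where } v_s(\theta,a)=\int_0^a\bigl(H_s(\theta,b)-b\bigr)\,db .
\end{align*}
Both are affine in each argument. Translation is continuous in $L^1$, so $H_s(\theta,a)$ and $H_{\phi s}(\theta,a)$ are jointly continuous in $(s,\theta,a)$. Also, $0\leq H_{\phi s}\leq m$. Both integrands over $\Omega$ are therefore bounded and continuous on $\Sigma\times\Omega$, and they converge uniformly on compact subsets of $\Omega$ when $s_n\to s$. Since the $\theta$-marginal is fixed, $U$ and $V$ are jointly continuous. Hence there is a Nash equilibrium $(s,\mu)$.

\medskip
\noindent\emph{3.) Equilibrium.} By \eqref{sign}, some $s'\in\Sigma$ attains the pointwise maximum $s'W_\nu=\max\{W_\nu,0\}$. The agent's optimal $s$ must do so almost everywhere. This is the first requirement of Definition \ref{def}.

Let $A(\theta)$ be the largest maximizer of $v_s(\theta,\cdot)$ on $I(\theta)$. This function is upper semicontinuous on each side of $t$, hence measurable, so the auctioneer could announce it. His optimal $\nu_\theta$ is thus concentrated on maximizers for almost every $\theta$. For the remaining $\theta$, replace $\nu_\theta$ by the point mass at $A(\theta)$, which leaves $W_\nu$ unchanged.

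At a maximizer $a$, a move towards $H_s(\theta,a)$ is feasible by \eqref{band}. The derivative of $v_s$ along this move is $(H_s(\theta,a)-a)^2$, and it cannot be positive. Hence $a=H_s(\theta,a)$, which is the second requirement. This proves the first claim.

We record when no randomization is needed:
\begin{quote}
$(*)$ If $W_\nu\neq0$ almost everywhere, and the maximizer is unique for almost every $\theta$, then $A(\cdot)$ is a pure equilibrium.
\end{quote}
Indeed, $A(\cdot)$ then induces the same $W_\nu$, we have $s=\chi_{\{W_\nu\geq0\}}$ almost everywhere, and $A(\theta)=H_s(\theta,A(\theta))$ for every $\theta$.

\medskip
\noindent\emph{4.) Log-concave errors.} Let $f$ be positive and log-concave. Fix $y$, and take $x<x'$ at which $u$ and $w$ are finite. The ratio $r(\theta)=f(x'-\theta)/f(x-\theta)$ is continuous and nondecreasing. It is not constant, since $f$ is integrable. Hence $u(x',y)\leq r(t)u(x,y)$ and $w(x',y)\geq r(t)w(x,y)$, with at least one strict inequality. So the odds $u/w$ are strictly decreasing in $x$. Almost everywhere, therefore, $W_\nu\neq0$ and $s=\chi_{\{x\leq k(y)\}}$, for a cutoff $k(y)\in[-\infty,\infty]$.

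For almost all $y\geq1$ we have $k(y)\geq t+\xi$, because $s\in\Sigma$. We cannot have $k(y)=\infty$ for almost all such $y$, because
\[
\int_1^\infty W_\nu(x,y)\,dy\leq1-F(x-t)-c\,F(x-t)(1-G(1))<0
\]
for large $x$. Thus $k$ is finite on a set of positive measure, and
\[
H_s(\theta,a)=\int F(k(y)-\theta)\,g(y-a)\,dy
\]
is strictly decreasing in $\theta$.

Let $a$ and $a'$ be maximizers at $\theta<\theta'$, on the same side of $t$. If $a'>a$, then
\[
0\geq v_s(\theta,a')-v_s(\theta,a)>v_s(\theta',a')-v_s(\theta',a)\geq0,
\]
which is impossible. The intervals spanned by the maximizers at different $\theta$ thus have disjoint interiors, and all but countably many are single points. Now $(*)$ applies. \qed

\section{Proof of Proposition \ref{normal}}\label{appB}

Take $\delta=0.2$ and $\gamma=0.1$. For $\sigma^2<1/2$, choose $\xi>0$ with $F(\xi)=1-\sigma^2$. If $\eta\geq0.7$, $a\in[0,0.2]$ and $b\in[0.8,1]$, then
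\[
(\eta-a)^2-(\eta-b)^2=(b-a)(2\eta-a-b)\geq0.12 .
\]
Hence $\rho\leq\sigma^{-2}e^{-0.06/\sigma^2}\to0$ and $F(\xi)G(\gamma)\to1$ as $\sigma\to0$. For small $\sigma$, steps 1--3 of Appendix \ref{appA} apply, and it remains to check $(*)$.

For fixed $x$, the function $W_\nu(x,\cdot)$ is the convolution of $g$ with a finite signed measure on $[0,1]$. This measure is nonzero, since it gives mass $(1-c)(1-F(x-t))$ to $[0.8,1]$ and mass $-cF(x-t)$ to $[0,0.2]$. The convolution is real analytic. It does not vanish identically, because the Fourier transform of $g$ has no zeros. Hence $W_\nu\neq0$ almost everywhere.

Next, let $\theta\geq t$ and $a\in[0,\delta]$. If $x\geq t-\xi$, then $s(x,y)=0$ unless $y-a>\gamma$. Signals $x<t-\xi$ have probability at most $\sigma^2$. Therefore
\[
\partial_aH_s(\theta,a)=-\iint s(x,y)f(x-\theta)g'(y-a)\,dx\,dy\leq g(\gamma)+\sigma^2g(0)<1
\]
for small $\sigma$. Reflection, applied to $1-s$, gives the same bound for $\theta<t$ and $a\in[1-\delta,1]$. So $v_s(\theta,\cdot)$ is strictly concave on $I(\theta)$ and has a unique maximizer. None of these bounds depends on $f$ or $t$. \qed

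\section{Proof of Proposition \ref{counter}}\label{appC}

Write $\lambda=20$. Then $\log g$ is $\lambda$-Lipschitz and $\int|g'|=\lambda$. If $\eta\geq0.7$, $a\in[0,0.2]$ and $b\in[0.8,1]$, then $|\eta-a|-|\eta-b|\geq0.2$. Hence
\[
\rho\leq9e^{-4}<\tfrac16,\qquad F(\xi)G(\gamma)=0.9\,(1-e^{-2}/2)>0.8 .
\]
So \eqref{GK} holds if $c\leq1/2$, and \eqref{mirror} holds if $c/(1-c)\geq1/6$.

\subsection{At Most One Pure Equilibrium}

Put $N=100\lambda^2$ and $x_0=1+2e^\lambda+N$, and let $c/(1-c)<e^{-\lambda}\Phi(-x_0)$. Take a pure equilibrium $A$. Its success set $S=\{\theta:A(\theta)\geq\theta\}$ lies between $(-\infty,0]$ and $(-\infty,1]$. Let $\ell(x,y)$ be the logarithm of the posterior odds of $S$.

The weights $g(y-A(\theta))$ vary with $\theta$ by a factor of at most $e^\lambda$. For $x\leq x_0$, the odds are thus at least $e^{-\lambda}\Phi(-x_0)$, and agents strictly prefer to attack. For $x\geq x_0$, the complement $S^c$ has probability at least $1/2$ given $x$ alone, so $E[\,|\theta-x|\mid x,y,S^c]\leq2e^\lambda$. Differentiating the normal density gives
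\[
\partial_x\ell=E[\theta\mid x,y,S]-E[\theta\mid x,y,S^c]\leq1-x+2e^\lambda\leq-N .
\]
Agents therefore attack exactly when $x\leq k(y)$, for a finite $k(y)>x_0$. Moreover, if two such log-odds functions of $x$ differ by at most $\varepsilon$, their cutoffs differ by at most $\varepsilon/N$.

The function $\ell$ is within $\lambda$ of the log-odds given $x$ alone, so $k$ varies by at most $2\lambda/N$. We have $H_s(\theta,a)=\int\Phi(k(y)-\theta)g(y-a)\,dy$, with $\phi\leq0.4$ and $\int g'=0$. It follows that
\[
|\partial_\theta H_s|\leq0.4,\qquad|\partial_aH_s|\leq0.4\cdot\frac{2\lambda}{N}\cdot\lambda<0.01 .
\]
Thus $A(\theta)=H_s(\theta,A(\theta))$ is Lipschitz with constant $0.4/0.99<1$. Hence $S=(-\infty,t]$ for some $t$ with $A(t)=t$.

Let $\tilde A$ be another pure equilibrium, and put $d=\sup_z|A(t+z)-\tilde A(\tilde t+z)|$. Then $|\ell(t+x,y)-\tilde\ell(\tilde t+x,y)|\leq2\lambda d$, so $k-t$ and $\tilde k-\tilde t$ differ by at most $2\lambda d/N$. Subtracting the two equilibrium equations gives
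\[
d\leq0.01\,d+0.4\cdot2\lambda d/N .
\]
Hence $d=0$. In particular, $t=A(t)=\tilde A(\tilde t)=\tilde t$, and so $A=\tilde A$. \qed

\subsection{No Pure Equilibrium}

Let $f_0$ be the uniform density on $[-1,1]$, let $p=e^{-\lambda}/4$, and put
\begin{gather*}
f(z)=pf_0(z+20)+(1-2p)f_0(z)+pf_0(z-20),\\
B=(1-2p)e^{-\lambda(1-2p)},\qquad C=pe^{-\lambda(1-p)},\qquad c=\frac{p}{p+B+C}.
\end{gather*}
Then $B>C$ and $(1-c)/c=(B+C)/p\in(3,5)$, so \eqref{GK} and \eqref{mirror} hold.

Suppose that there is a pure equilibrium. Agents with $x\leq-1$ attack, since their odds of success are at least $e^{-\lambda}(1-p)/p>1$. Agents with $x>22$ know that $\theta>1$ and abstain. For $\tau\in(3,18)$, let $a_-,a_0,a_+$ be the attacks at $\tau-20,\ \tau,\ \tau+20$, and let $h(a)=\iint s(x,y)f_0(x-\tau)g(y-a)\,dx\,dy$. Then
\[
a_-=1-p+p\,h(a_-),\qquad a_0=p+(1-2p)\,h(a_0),\qquad a_+=p\,h(a_+).
\]
Put $q=p\,h(a_-)$. Since $h(a_0)\geq e^{-\lambda}h(a_-)=4q$, we have $a_0\geq p+2q$. Therefore
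\[
0\leq a_--a_0\leq1-2p-q,\qquad0\leq a_--a_+\leq1-p+q .
\]
For $x\in(4,17)$ we have $W_\nu(x,y)=\int f_0(x-\tau)K(\tau,y)\,d\tau$, where
\begin{align*}
K(\tau,y)&=(1-c)\,p\,g(y-a_-)-c\,\bigl[(1-2p)\,g(y-a_0)+p\,g(y-a_+)\bigr]\\
&\leq c\,\bigl[B+C-Be^{\lambda q}-Ce^{-\lambda q}\bigr]\,g(y-a_-).
\end{align*}
Because $B>C$, the last expression is nonpositive, and it is negative if $q>0$.

An agent with $x\in(4,17)$ thus attacks only if $q=0$ for almost all $\tau\in[x-1,x+1]$, that is, only if $s=0$ almost everywhere on $(x-2,x+2)\times\R$. Within the strip $(4,17)\times\R$, the set of attacking signals is therefore null near each of its points, and hence null.

It follows that $(a_-,a_0,a_+)=(1-p,p,0)$ for $\tau\in(5,16)$. For these values, $K(\tau,y)=0$ whenever $y\geq1$. So $W_\nu=0$ on $(6,15)\times[1,\infty)$, and in a pure equilibrium all agents with these signals attack. This is a contradiction. \qed

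\end{document}
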